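# Batch size selection by loss feedback on overparameterized non-convex losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal control has been used to choose the batch size of stochastic gradient descent (SGD) on quadratic losses and near a fixed gradient flow. We ask how far batch size control can lower a loss with many local minima. We consider SGD normalized to the unit sphere of $\mathbb R^D$, with a small constant step size and large, nearly isotropic sample noise. The loss is smooth and depends on $N$ unknown directions, where $D/N$ is large.

We give a batch size rule that reads only the loss and the gradient variance. If weight decay up to $\kappa(q)>0$ creates no approximate local minimum at squared radius $q$, the rule lowers the loss by at least $\frac12\int_0^1\kappa$, up to an arbitrarily small error. This is the guarantee of Hessian descent, obtained without curvature estimates. For mixed spherical spin glasses with a quadratic term and no external field, under Gaussian noise, the rule reaches the algorithmic threshold, and no batch size policy does better in a dimension-free number of steps. Its batch sizes follow an explicit law that can decrease before it increases. We also construct losses on which, over such horizons, every non-decreasing batch size policy is worse by an arbitrarily large amount.

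## 1 Introduction

The batch size sets the noise level of SGD. It is usually held fixed or increased during training [12], sometimes by a one-step criterion such as the CABS rule of Balles et al. [1]. Zhao et al. [15] proposed to select it by optimal control of the whole trajectory. On an indefinite quadratic they found a schedule that stays minimal until a transition time and then grows. They left open general non-convex losses, and noted that their schedule needs the Hessian eigenvalues. Perko [9] treats one-dimensional losses by expanding around gradient flow, and [3, 14] derive optimal schedules for linear models with power-law spectra. In these works the batch size does not determine which local minimum is found.

The standard high-dimensional model with many local minima is the mixed spherical spin glass. Subag's Hessian descent [13] attains an explicit value $-\mathrm{ALG}$ on it, as does message passing [5]. Huang and Sellke [8] proved that no Lipschitz algorithm does better. For noisy gradient dynamics, Sellke [11] proved that this value is reached in *pure* models, whose loss is homogeneous. His bounds do not match in mixed models, where simulations suggest that the final loss depends on the noise schedule [6].

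We study this control problem for normalized SGD when the loss depends on a small fraction of the directions of parameter space. Under the step size and noise conditions of Sections 2 and 4, we prove three results.

- A rule that keeps the loss near a slowly falling target matches the guarantee of Hessian descent on every smooth loss with a positive profile, in the sense of Definition 3.1 (Theorem 4.1). The batch size is the only control.
- On mixed spin glasses with a quadratic term and no field, with Gaussian noise and dimension-free horizons, the optimal terminal loss is $-\mathrm{ALG}$. The rule attains it, and we identify the schedule it produces (Theorem 4.2).
- Decreasing the batch size can be necessary over such horizons (Theorem 5.1).

To our knowledge, no earlier result attains this threshold in such generality by varying only the noise level of SGD. The overparameterization is essential to our proof and is not needed in [5, 11, 13].

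Several ingredients are borrowed. Integrating curvature over the radius is Subag's idea [13]. The shrinkage caused by noise in high-dimensional normalized SGD is known from [2]. Our saddle estimate uses a local linearization, as in [7, 11]. Fixing the energy in place of the temperature goes back to microcanonical simulation [4].

## 2 Discrete- and continuous-time models for SGD

Let $P\in\mathbb R^{N\times D}$ have orthonormal rows, let $\mathbb B$ be the closed unit ball of $\mathbb R^N$, and consider

$$F(\theta)=f(P\theta),\qquad |\theta|=1,\qquad \rho=N/D .$$

The algorithm does not know $P$. For example, the population loss of one neuron with standard Gaussian inputs has this form when the labels depend on $N$ input directions.

The initial point $\theta_0$ is uniform on the sphere. At step $k$ we choose an integer $m_k\ge1$ from the past, average $m_k$ fresh independent sample gradients to get $\hat g_k$, and set

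$$\theta_{k+1}=\frac{\theta_k-\eta\hat g_k}{|\theta_k-\eta\hat g_k|}. \tag{1}$$

If the denominator vanishes, the iterate stays put. Write $x_k=P\theta_k$ and $q_k=|x_k|^2$. For a constant $L\ge1$ we assume the following.

**(A1)** The function $f$ is $C^3$ on $\mathbb B$. Its absolute value and the operator norms of its first three derivatives are at most $L$.

**(A2)** A sample gradient $g$ at $\theta$ has mean $\nabla F(\theta)=P^T\nabla f(P\theta)$ and covariance $\Sigma(\theta)$. With $\sigma^2=\sigma^2(\theta)=\operatorname{tr}\Sigma(\theta)$,

$$\frac{\sigma^2}{LD}I\preceq\Sigma(\theta)\preceq\frac{L\sigma^2}{D}I,\qquad \mathbb E|g-\nabla F(\theta)|^4\le L\sigma^4 .$$

By *Gaussian noise* we mean the special case $g-\nabla F\sim\mathcal N(0,\sigma^2I/D)$ with constant $\sigma$.

Define the temperature

$$\tau_k=\frac{\eta\,\sigma^2(\theta_k)}{2m_k}. \tag{2}$$

For small $\eta$ and $\rho$, the drift of $x_k$ is that of the equation (see A.1)

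$$\dot x=-(I-xx^T)\big(\nabla f(x)+\mu x\big),\qquad \mu=\frac{\tau}{1-|x|^2}. \tag{3}$$

Most of the noise falls in directions that the loss ignores, and normalization turns it into a weight decay $\mu$ on the relevant directions. We use (3) only for motivation. All theorems concern the iteration (1).

## 3 Optimal control

We minimize the terminal loss $F(\theta_K)$ over batch size policies, where $K$ may be large but does not grow with $N$ at fixed $\rho$. This corresponds to putting all the weight of the cost functional of [15] on the terminal term.

Along a curve of equilibria of (3), the loss and the squared radius $q=|x|^2$ satisfy $df=-\frac\mu2\,dq$. The remaining noise pushes SGD away from unstable equilibria. We therefore need a lower bound on $\mu$ at the stable ones.

**Definition 3.1** *An $L$-Lipschitz function $\kappa:[0,1]\to[1/L,L]$ is a $\delta$-profile of $f$ if, for every $x\in\mathbb B$ and every $0\le\mu\le\kappa(|x|^2)$, at least one of the following holds:*

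1. $|\nabla f(x)+\mu x|\ge\delta$;
2. *the quadratic form of $\nabla^2f(x)+\mu I$ is at most $-\delta|\cdot|^2$ on a subspace of $x^\perp$ of dimension at least $\delta N$.*

For a quadratic whose Hessian has at least $\delta N+1$ eigenvalues below $-\lambda$, the second condition holds everywhere with $\kappa\equiv\lambda-\delta$. A loss with a profile can still have many poor local minima on the unit sphere.

This suggests $f(x)-\frac12\int_{|x|^2}^1\kappa$ as an upper bound for the value function, provided the radius grows slowly. Slow cooling does not ensure this. The temperature that holds the radius at $q$ is $(1-q)\mu$, and where this increases with $q$, the equilibrium is radially unstable. We stabilize it by feedback.

## 4 Method

For $0<\alpha\le1/(2L)$, fix a smooth non-decreasing function $\beta$ with $\beta(u)=1/L$ for $u\le0$ and $\beta(u)=1/\alpha$ for $u\ge\alpha^2$. Given a speed $v>0$, the rule is

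$$\ell_k=F(\theta_0)-v\eta k,\qquad m_k=\Big\lceil\tfrac12\,\eta\,\sigma^2(\theta_k)\,\beta\big(F(\theta_k)-\ell_k\big)\Big\rceil. \tag{4}$$

It uses small batches when the loss is ahead of the target $\ell_k$ and large batches when the loss falls behind.

**Theorem 4.1** *For $L\ge1$ and $\delta,\varepsilon\in(0,1)$ there are $\alpha,M,\rho_0>0$, depending only on these three numbers, with the following property. Assume (A1), (A2) and*

$$\rho\le\rho_0,\qquad \eta\le\rho^2,\qquad \inf_\theta\sigma^2(\theta)\ge\frac1{\eta\rho}. \tag{5}$$

*Run (4) with $v=M\rho$ for $K=\lceil L/(v\eta)\rceil$ steps. If $\kappa$ is a $\delta$-profile of $f$, then with probability at least $1-\varepsilon$,*

$$F(\theta_K)\le f(0)-\frac12\int_0^1\kappa(q)\,dq+\varepsilon. \tag{6}$$

The proof is in A.1–A.4. The rule does not know $\kappa$, so the bound holds for every $\delta$-profile of $f$. The last condition in (5) makes rounding to integer batch sizes harmless. At fixed $\rho$ and $\eta$, it holds in high dimension whenever the noise per coordinate is of order one.

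We next show that (6) is optimal on spin glasses. Let $J^{(p)}$ be independent tensors with i.i.d. standard normal entries, and set

$$f(x)=\frac1{\sqrt N}\sum_{p=2}^{\bar p}\gamma_p\langle J^{(p)},x^{\otimes p}\rangle,\qquad \xi(q)=\sum_{p=2}^{\bar p}\gamma_p^2q^p,\qquad \mathrm{ALG}=\int_0^1\sqrt{\xi''(q)}\,dq. \tag{7}$$

The case $\bar p=2$ is a random indefinite quadratic. For $t\ge0$ define $Q(t)$ and $\tau^*(t)$ by

$$\int_0^{Q(t)}\sqrt{\xi''(q)}\,dq=\min\{t,\mathrm{ALG}\},\qquad \tau^*(t)=2\big(1-Q(t)\big)\sqrt{\xi''(Q(t))}. \tag{8}$$

**Theorem 4.2** *Consider (7) with $\gamma_2>0$ and Gaussian noise. There is $L=L(\xi)$ such that the following hold for every $\varepsilon\in(0,1)$. The constants $c>0$ do not depend on $N$.*

*(a) Fix any $K$ and $\sigma$. For large $N$ and any $D\ge N$, every policy for the batch sizes and for step sizes $\eta_k\le1/(2L)$, even one that knows $f$, has $F(\theta_K)\ge-\mathrm{ALG}-\varepsilon$ with probability at least $1-e^{-cN}$.*

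*(b) There are $\alpha,M,\rho_0>0$ with the following property. Fix $\rho,\eta,\sigma$ satisfying (5), and take $v,K$ as in Theorem 4.1. For large $N$, with probability at least $1-\varepsilon$, rule (4) gives*

$$F(\theta_K)\le-\mathrm{ALG}+\varepsilon\qquad\text{and}\qquad\frac1K\sum_{k<K}\big|\tau_k-\tau^*(v\eta k)\big|\le\varepsilon .$$

*(c) In the setting of (b), some predetermined sequence $m_0,\dots,m_{K-1}$, which may depend on $N$ but not on the tensors, gives $F(\theta_K)\le-\mathrm{ALG}+2\varepsilon$ with probability at least $1-e^{-cN}$.*

The proof is in A.5. In terms of the batch size, the law (8) reads

$$m^*=\frac{\eta\sigma^2}{4(1-Q)\sqrt{\xi''(Q)}}. \tag{9}$$

As in [15], the batch size is proportional to the step size. It is inversely proportional to $2\sqrt{\xi''(Q)}$, the magnitude of the lower edge of the Hessian spectrum, although the rule never measures this quantity.

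For a quadratic loss, (9) is increasing. For $\xi(q)=\gamma_2^2q^2+\gamma_3^2q^3$ with $3\gamma_3^2>2\gamma_2^2$, it *decreases* until $Q$ reaches

$$q^*=\frac13-\frac{2\gamma_2^2}{9\gamma_3^2}$$

and increases afterwards.

## 5 Comparison with monotone schedules

Call a policy *monotone* if it chooses step sizes $\eta_k\le1/(2L)$ and batch sizes $m_k$ from the past in such a way that $\eta_k/m_k$ is non-increasing. This covers constant and increasing batch sizes, decaying step sizes, and full-batch gradient descent ($m_k=\infty$).

**Theorem 5.1** *For every $\Delta>0$ there are $L,\delta$ and, for each even $N\ge4$, a loss satisfying (A1) with $f(0)=0$, such that under Gaussian noise:*

*(a) for each $\varepsilon\le1/2$, rule (4) run as in Theorem 4.1 gives $F(\theta_K)\le-\Delta$ with probability at least $1-\varepsilon$;*

*(b) for any fixed $K$ and fixed $\rho\le1/100$, every monotone policy has $F(\theta_K)\ge-7$ with probability tending to one as $N\to\infty$.*

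The construction is in A.6. The entrance to a deep valley lies at an intermediate radius. Any temperature low enough to leave the origin carries SGD past it too quickly, whereas (4) slows down by reducing the batch size.

## 6 Discussion

In the overparameterized regime, the batch size controls a weight decay on the relevant directions. Feedback from the loss turns this into a guarantee for non-convex losses, with no eigenvalue estimates. On the spin glasses of Theorem 4.2 the guarantee is the best possible.

The results have limitations. We need $D/N$ large and $\eta$ small, and we do not minimize the number of steps or samples. Rule (4) is stated with exact values of $F$ and $\sigma^2$. The profile must be positive at the origin, which excludes spin glasses with $\gamma_2=0$. Theorem 4.2(c) is an existence statement, and we do not claim that running (9) without feedback succeeds. Finally, Theorem 5.1 concerns a constructed loss. We do not decide whether monotone policies also fail on spin glasses for which (9) is not monotone.

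## A Appendix

In A.1–A.4 we assume (A1), (A2) and (5), and $\kappa$ is a $\delta$-profile. The constants $c,C>0$ and those in $O(\cdot)$ depend only on $L,\delta,\alpha$. Those in $O_L(\cdot)$ depend only on $L$. The threshold $\rho_0$ is chosen last, so we may assume $v\le1$. We write $\mathbb E_k$ for expectation given the past $\mathcal F_k$, and set

$$u_k=f(x_k)-\ell_k,\qquad \bar\tau_k=1/\beta(u_k)\in[\alpha,L],\qquad b_k=(I-x_kx_k^T)\nabla f(x_k)+\bar\tau_kx_k .$$

Before rounding, the batch size in (4) is at least $1/(2L\rho)$. Hence

$$0\le\bar\tau_k-\tau_k\le2L^2\rho. \tag{10}$$

### A.1 One step of SGD

**Lemma A.1** *We have $x_{k+1}=x_k-\eta b_k+\zeta_k+\eta r_k$, where $r_k$ is $\mathcal F_k$-measurable and*

$$|r_k|\le C\rho,\qquad \mathbb E_k\zeta_k=0,\qquad \mathbb E_k|\zeta_k|^2\le C\eta\rho,\qquad \mathbb E_k|\zeta_k|^4\le C\eta^2 .$$

*For every $\mathcal F_k$-measurable matrix $B$,*

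$$\mathbb E_k|B\zeta_k|^2\ge c(1-q_k)\frac\eta D\|B\|_F^2-C\eta^2\|B\|^2. \tag{11}$$

*Proof.* Drop the index $k$. Put $h=-\eta\hat g$ and $h^\circ=h-\mathbb Eh$. By (A2), (10) and independence within the batch,

$$\mathbb E|h^\circ|^2=2\eta\tau,\qquad \frac{c\eta}DI\preceq\operatorname{Cov}(h)\preceq\frac{C\eta}DI,\qquad \mathbb E|h^\circ|^4\le(L+3)(2\eta\tau)^2 .$$

In particular, $\mathbb E|h|^4\le C\eta^2$. For all $h$, the next iterate satisfies

$$\theta'=\theta+h-\langle\theta,h\rangle\theta-\tfrac12|h|^2\theta-\langle\theta,h\rangle h+\tfrac32\langle\theta,h\rangle^2\theta+O(|h|^3).$$

This is Taylor's formula for $|h|\le1/2$, and it follows from $|\theta'|=1$ otherwise. Now $\|\mathbb Ehh^T\|\le C\eta\rho$, $\mathbb E|h|^2=2\eta\tau+O(\eta^2)$ and $\mathbb E|h|^3\le C\eta^{3/2}\le C\eta\rho$. Applying $P$ and using (10) gives $\mathbb Ex'=x-\eta b+O(\eta\rho)$.

Let $\zeta=x'-\mathbb Ex'$. The bound $|\theta'-\theta|\le2|h|$ gives its fourth moment. The first-order expansion of $\theta'$ has remainder $O(|h|^2)$, so

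$$\zeta=(P-x\theta^T)h^\circ+\zeta',\qquad \mathbb E|\zeta'|^2\le C\eta^2 .$$

Since $(P-x\theta^T)(P-x\theta^T)^T=I-xx^T$, the covariance of the first term lies between $c(1-q)\eta I/D$ and $C\eta I/D$. This gives the second moment bound and (11). ∎

### A.2 The potential

Define $\bar q$ by $-\frac12\log(1-\bar q)=(L+2)/\alpha+3$. Let $s$ be smooth and non-decreasing on $[0,1]$, with $s(q)=-\frac12\log(1-q)$ for $q\le(1+\bar q)/2$. Set

$$G(q)=\frac12\int_0^q\kappa,\qquad T(\phi)=e^{-2\phi}\kappa(1-e^{-2\phi})\quad(\phi\ge0).$$

The function $T$ is $4L$-Lipschitz, satisfies $e^{-2\phi}/L\le T(\phi)\le Le^{-2\phi}$, and has $\int_0^\phi T=G(1-e^{-2\phi})$. For real $\phi$ and $u$, define

$$\psi(\phi)=\max\{\alpha,\;T(\phi_+)-4L^2\alpha\},\qquad \Gamma(\phi)=\int_0^\phi\psi,\qquad A(u)=\int_0^u\beta .$$

Then $\alpha\le\psi\le L$, and $\psi=\alpha$ beyond $s_1=\frac12\log(1/\alpha)$. For $0\le\phi\le s_1$,

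$$\psi(\phi)=T(\phi)+O_L(\alpha),\qquad \Gamma(\phi)=G(1-e^{-2\phi})+O_L(\sqrt\alpha). \tag{12}$$

In particular, $\Gamma(s_1)=G(1)+O_L(\sqrt\alpha)$. Our potential is

$$V(x,\ell)=\ell+\Gamma\big(\Phi(x,\ell)\big),\qquad \Phi(x,\ell)=A\big(f(x)-\ell\big)+s(|x|^2).$$

The first three derivatives of $\Phi$ are bounded by $C$, and the gradient of $V$ is bounded by $C$ and $C$-Lipschitz. A subscript $k$ denotes evaluation at $(x_k,\ell_k)$. Put

$$\omega_k=\frac{\psi(\Phi_k)}{\bar\tau_k}\in\Big[\frac\alpha L,\frac L\alpha\Big],\qquad \mu_k=\frac{\bar\tau_k}{1-q_k},\qquad p_k=\nabla f(x_k)+\mu_kx_k .$$

For $q_k\le(1+\bar q)/2$, direct computation gives

$$\nabla_x\Phi_k=\frac{p_k}{\bar\tau_k},\qquad b_k=(I-x_kx_k^T)p_k,\qquad \nabla_xV_k=\omega_kp_k,\qquad \partial_\ell V_k=1-\omega_k. \tag{13}$$

So the drift lowers $V$, and the falling target raises $V$ only when $\omega_k>1$.

**Lemma A.2** *If $q_k\le\bar q$ and $\omega_k>1$, then $\mu_k\le\kappa(q_k)$.*

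*Proof.* Suppose $\mu_k>\kappa(q_k)$. This means $\bar\tau_k>T(s)$ for $s=s(q_k)$. We show that $\psi(\Phi_k)\le\bar\tau_k$.

- If $u_k\le0$, then $\bar\tau_k=L\ge\psi(\Phi_k)$.
- If $0<u_k<\alpha^2$, then $0\le A(u_k)\le\alpha$. Hence $T(\Phi_k)\le T(s)+4L\alpha<\bar\tau_k+4L^2\alpha$. Also $\alpha\le\bar\tau_k$.
- If $u_k\ge\alpha^2$, then $\bar\tau_k=\alpha$ and $\Phi_k\ge s$. Hence $T(\Phi_k)\le Le^{-2s}\le L^2T(s)<L^2\alpha$, and $\psi(\Phi_k)=\alpha$. ∎

### A.3 Progress away from stable equilibria

**Lemma A.3** *There is $c_0=c_0(L,\delta,\alpha)\in(0,1/4]$ with the following property. For every $\Lambda\ge1$ there are $W\ge1$ and $\rho_1>0$ such that, if $\rho\le\rho_1$, $v\le\Lambda\rho$ and $n=\lceil W/\eta\rceil$, then on $\{q_k\le\bar q,\ \omega_k>1\}$,*

$$\mathbb P\Big(\eta\sum_{j=k}^{k+n-1}|b_j|^2\ge\Lambda\rho W\ \Big|\ \mathcal F_k\Big)\ge c_0 .$$

*Proof.* Condition on $\mathcal F_k$ and relabel $k$ as $0$. Write $\mathcal D=\eta\sum_{j<n}|b_j|^2$ and note that $W\le n\eta\le2W$. Let

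$$R=8W\sqrt{\Lambda\rho},\qquad \vartheta=\min\{j:|x_j-x_0|>R\}.$$

We choose $W$ first and $\rho_1$ second, so $R$ is as small as needed. We have $\rho\le R^2$, and $|\ell_j-\ell_0|\le R^2$ for $j\le n$. For $j\le n$ with $j<\vartheta$, it follows that $q_j\le(1+\bar q)/2$ and $|b_j-b_0|\le C_0R$, where $C_0=C_0(L,\alpha)$.

*Step 1: leaving the ball forces progress.* Let $\mathcal E$ be the event $\max_{j\le n}|\sum_{i<j}\zeta_i|\le R/4$. Doob's inequality gives $\mathbb P(\mathcal E^c)\le C/W$. On $\mathcal E\cap\{\vartheta\le n\}$, Lemma A.1 gives

$$\eta\sum_{j<n}|b_j|\ge\tfrac34R-C\rho W\ge\tfrac12R .$$

By Cauchy–Schwarz, $\mathcal D\ge R^2/(8W)\ge\Lambda\rho W$ on this event.

*Step 2: large initial drift.* Suppose $|b_0|\ge(C_0+1)R$. On $\{\vartheta>n\}$ we then have $\mathcal D\ge WR^2\ge\Lambda\rho W$. With Step 1, the desired inequality holds on all of $\mathcal E$.

*Step 3: linearization.* Suppose instead that $|b_0|<(C_0+1)R$. By (13), $|p_j|\le CR$ for $j\le n$ with $j<\vartheta$. In particular $|p_0|<\delta$. Lemma A.2 shows that the second alternative of Definition 3.1 holds at $(x_0,\mu_0)$. Now

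$$\nabla_x^2\Phi_0=\frac{\nabla^2f(x_0)+\mu_0I}{\bar\tau_0}+\beta'(u_0)\nabla f(x_0)\nabla f(x_0)^T+\frac{2x_0x_0^T}{(1-q_0)^2}.$$

For a unit vector $e\perp x_0$, we have $\langle\nabla f(x_0),e\rangle=\langle p_0,e\rangle=O(R)$. So $\nabla^2_x\Phi_0$ is at most $-\delta/(2L)$ on a subspace of dimension at least $\delta N$.

Let $S=(\bar\tau_0(I-x_0x_0^T))^{1/2}$, so that $cI\preceq S\preceq CI$. The symmetric matrix $H=S\,\nabla_x^2\Phi_0\,S$ has norm at most $C$. By the min–max principle, it has at least $\delta N$ eigenvalues at most $-\lambda$, for some $\lambda=\lambda(L,\delta,\alpha)\in(0,1]$. Let $\Pi$ be the spectral projection onto these eigenvalues.

By (13) and Taylor's formula, for $j<n\wedge\vartheta$,

$$b_j=S^2\nabla_x\Phi_j+O(R^2)=b_0+S^2\,\nabla^2_x\Phi_0\,(x_j-x_0)+O(R^2).$$

Hence $y_j=\Pi S^{-1}(x_j-x_0)$ obeys

$$y_{j+1}=(I-\eta H)y_j+\Pi S^{-1}(\zeta_j-\eta b_0)+O(\eta R^2).$$

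Let $B=\Pi(I-\eta H)^{-1}$. Its non-zero eigenvalues lie between $(1+C\eta)^{-1}$ and $(1+\lambda\eta)^{-1}$. Define

$$Y=\sum_{j<n\wedge\vartheta}B^{j+1}S^{-1}\zeta_j,\qquad y^*=\eta\sum_{j<n}B^{j+1}S^{-1}b_0 .$$

Multiply the recursion by $B^{j+1}$ and sum. On $\{\vartheta>n\}$ this gives $B^ny_n=Y-y^*+O(R^2)$, and therefore

$$|Y-y^*|\le C\big(e^{-\lambda W/2}R+R^2\big). \tag{14}$$

*Step 4: the noise violates (14) with positive probability.* Assume $\mathbb P(\vartheta>n)\ge1/2$. For $j<1/\eta$ we have $\|B^{j+1}S^{-1}\|_F^2\ge cN$. Orthogonality of martingale increments, (11) and $\eta\le\rho^2$ then give $\mathbb E|Y|^2\ge c_1\rho$.

The Burkholder–Rosenthal inequality in Hilbert space [10] states that martingale differences $d_j$ satisfy

$$\mathbb E\Big|\sum_j d_j\Big|^4\le C_{\rm abs}\Big(\mathbb E\Big(\sum_j\mathbb E_j|d_j|^2\Big)^2+\sum_j\mathbb E|d_j|^4\Big).$$

Since $\eta\sum_j\|B\|^{j+1}\le1/\lambda$, it yields $\mathbb E|Y|^4\le C(\rho^2+\eta)\le C\rho^2$.

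Put $X=|Y-y^*|^2$. As $\mathbb EY=0$ and $y^*$ is deterministic, $\mathbb EX\ge c_1\rho+|y^*|^2$ and $\mathbb EX^2\le C(\mathbb EX)^2$. The Paley–Zygmund inequality gives $\mathbb P(X\ge c_1\rho/2)\ge c_2$. Neither $c_1$ nor $c_2$ depends on $\Lambda$ or $W$.

Set $c_0=\frac12\min\{c_2,1/2\}$. Choose $W$ large and then $\rho_1$ small, so that the right side of (14) is at most $\sqrt{c_1\rho}/2$ and $\mathbb P(\mathcal E^c)\le c_0$. Then $X\ge c_1\rho/2$ forces $\vartheta\le n$, so $\mathbb P(\vartheta\le n)\ge2c_0$. The same bound is immediate if $\mathbb P(\vartheta>n)<1/2$.

Step 1 now gives probability at least $c_0$. In the case of Step 2, the probability is at least $1-c_0\ge c_0$. ∎

### A.4 Proof of Theorem 4.1

**Proposition A.4** *Given $L,\delta,\alpha$, one can choose $M$ and $\rho_0$ so that the following holds with probability at least $1-2\alpha$. We have $V_0=f(0)+O_L(\sqrt\alpha)$, and for all $0\le i\le k\le K$,*

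$$V_k+v\eta\sum_{j=i}^{k-1}|1-\omega_j|\le V_i+\alpha. \tag{15}$$

*Proof.* Since $\mathbb Eq_0=\rho$, taking $\rho_0\le\alpha^2$ gives $q_0\le\alpha$ with probability at least $1-\alpha$. Condition on such a $\theta_0$. Then $0\le\Gamma(\Phi_0)\le L\alpha$ and $|\ell_0-f(0)|\le L\sqrt\alpha$, which proves the claim about $V_0$.

Let $k^*$ be the first index with $q_k>\bar q$. By (13), $\langle p_j,b_j\rangle\ge|b_j|^2$ for $j<k^*$. Taylor's formula and Lemma A.1 give, for these $j$,

$$V_{j+1}-V_j+v\eta|1-\omega_j|\le\Big[2v\eta(\omega_j-1)_+-\frac\alpha L\eta|b_j|^2\Big]+e_j, \tag{16}$$

where $e_j=\langle\nabla_xV_j,\zeta_j\rangle+C(\eta\rho+|\zeta_j|^2)$. We have $K\eta\rho\le(L+1)/M$, so Doob's inequality gives, for $M\ge1$,

$$\mathbb E\max_{i\le k\le K}\Big|\sum_{j=i}^{k-1}e_j\Big|\le\frac C{\sqrt M}.$$

Fix $M$ so large that this maximum exceeds $\alpha/2$ with probability at most $\alpha/2$.

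To bound the brackets, apply Lemma A.3 with $\Lambda=4L^2M/(\alpha^2c_0)$. Go through the indices in order. Whenever $j<K\wedge k^*$ has $\omega_j>1$ and lies in no earlier window, open the window $\{j,\dots,j+n-1\}$. We let the process run past $K$ if necessary. Outside the windows, the bracket is non-positive.

Within one window, the positive terms sum to at most $d=4LM\rho W/\alpha$. Let $I_l$ be the indicator of the event of Lemma A.3 for the $l$-th window, and let $\pi_l\ge c_0$ be its conditional probability at the opening time. Set both to zero if there is no $l$-th window. By the choice of $\Lambda$, the brackets in the $l$-th window sum to at most

$$d-\frac d{c_0}I_l\le\frac d{c_0}(\pi_l-I_l).$$

The variables $\pi_l-I_l$ are martingale differences bounded by one, and there are at most $K/n+1$ windows. An interval of indices cuts at most two windows. So the largest sum of brackets over an interval in $[0,K\wedge k^*)$ has expectation at most

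$$2d+\frac{4d}{c_0}\sqrt{K/n+1}.$$

With $M$ and $W$ fixed, this tends to zero with $\rho$, because $d$ is proportional to $\rho$ and $K/n\le(L+1)/(M\rho W)$. For small $\rho_0$, that largest sum exceeds $\alpha/2$ with probability at most $\alpha/2$. This proves (15) for $k\le K\wedge k^*$.

For such $k$, (15) and $\ell_k\ge\ell_0-L-1$ give $\Gamma(\Phi_k)\le L+2$, so $\Phi_k\le(L+2)/\alpha$. Also $u_k\ge-2L$, so $A(u_k)\ge-2$. Hence $s(q_k)<s(\bar q)$, which rules out $k=k^*$. Thus $k^*>K$. ∎

We now prove the theorem on the event of Proposition A.4. By the definition of $\beta$, we have $u\le\alpha^2+\alpha A(u)_+$ for all $u$. Since $s\ge0$,

$$F(\theta_K)\le\ell_K+\alpha^2+\alpha(\Phi_K)_+ .$$

If $\Phi_K\le s_1$, we use $\ell_K\le\ell_0-L$. If $\Phi_K>s_1$, we use $\Gamma(\Phi_K)=\Gamma(s_1)+\alpha(\Phi_K-s_1)$. The two cases give

$$F(\theta_K)\le\max\{f(0)-L,\;V_K-G(1)\}+O_L(\sqrt\alpha). \tag{17}$$

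Finally, $G(1)\le L/2$ and $V_K\le f(0)+O_L(\sqrt\alpha)$. Choosing $\alpha$ small in terms of $L$ and $\varepsilon$ proves (6). ∎

### A.5 Proof of Theorem 4.2

We use three known facts about (7), rescaled to the unit ball. Each holds with probability at least $1-e^{-cN}$ for large $N$. In this section, $c$ and $C$ may depend on all fixed parameters, but not on $N$.

**(F1)** [13, Lemma 11] Assumption (A1) holds with a constant depending only on $\xi$.

**(F2)** [13, Lemma 3] For every $\epsilon>0$ there is $\delta'>0$ such that, simultaneously for all $x\in\mathbb B\setminus\{0\}$, the restriction of $\nabla^2f(x)$ to $x^\perp$ has at least $\delta'N$ eigenvalues at most $-2\sqrt{\xi''(|x|^2)}+\epsilon$. By continuity, this extends to $x=0$.

**(F3)** [8, Theorem 1 and Section 1.3.2] Fix $C,\epsilon>0$. If a map $\mathcal A$ from the tensor entries $J$, with the Euclidean norm, to $\mathbb B$ is $C/\sqrt N$-Lipschitz, then $f(\mathcal A(J))\ge-\mathrm{ALG}-\epsilon$. The probability bound is uniform over such maps. The source states this for maximization, which is equivalent under $J\mapsto-J$.

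Choose $L\ge3$ so that (F1) holds and, for all small $\alpha$, the function $\kappa=2\sqrt{\xi''}-2\alpha$ is $L$-Lipschitz with values in $[1/L,L]$. This is possible because $\gamma_2>0$.

**Part (a).** Under any policy we may write

$$\eta_k\hat g_k=\eta_k\nabla F(\theta_k)+a_kz_k/\sqrt D,\qquad a_k=\eta_k\sigma/\sqrt{m_k},\qquad \theta_0=z_{-1}/|z_{-1}|,$$

where the $z_k$ are independent standard Gaussian vectors, independent of $J$. The controls $(\eta_k,a_k)_{k<K}$ lie in the compact set $\mathcal C=([0,1/(2L)]\times[0,\sigma])^K$. We prove the bound simultaneously for all points of $\mathcal C$.

Replace normalization by the $4$-Lipschitz map $y\mapsto y/\max\{|y|,1/4\}$, and start from the image of $z_{-1}/\sqrt D$. From (7), both $f(x)$ and $\nabla f(x)$ are $C/\sqrt N$-Lipschitz in $J$, uniformly on $\mathbb B$. Restrict to the event that (F1) holds and all $|z_k|\le2\sqrt D$. By induction, the modified iterates, the vectors before normalization and the final loss are $C/\sqrt N$-Lipschitz in $(J,z)$ and $C$-Lipschitz in the controls.

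Fix a point of $\mathcal C$ and condition on $z$. By Kirszbraun's theorem, followed by projection onto $\mathbb B$, the map $J\mapsto x_K$ extends to all $J$ with the same Lipschitz constant. By (F3), its loss is at least $-\mathrm{ALG}-\varepsilon/2$, except with probability $e^{-cN}$.

For the same fixed controls, $|\theta_k|=1$ implies $|\theta_k-\eta_k\nabla F(\theta_k)|\ge1/2$. The component of $a_kz_k/\sqrt D$ along this vector is centered Gaussian with variance at most $\sigma^2/D$. So, except with probability $e^{-cN}$, all vectors before normalization have norm at least $1/3$.

Take a union bound over a sufficiently fine finite net of $\mathcal C$. By the Lipschitz dependence on the controls, every point of $\mathcal C$ then has final loss at least $-\mathrm{ALG}-\varepsilon$, and all its vectors before normalization have norm at least $1/4$. The modified and the true iterations therefore agree. This proves (a).

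**Part (b).** By (F2) with $\epsilon=\alpha$, the function $\kappa$ is a $\delta$-profile with $\delta=\min\{\delta',\alpha\}$. Here $f(0)=0$ and $G(1)=\mathrm{ALG}-\alpha$. Apply Proposition A.4 conditionally on $J$, and apply (a) with accuracy $\alpha$. For large $N$, both conclusions hold with probability at least $1-3\alpha$. We work on this event, where (17) gives $F(\theta_K)\le-\mathrm{ALG}+O_L(\sqrt\alpha)$.

By (a), $F(\theta_K)\ge-G(1)-2\alpha$. Since $G(1)\le L/2$, (17) forces $V_K\ge-O_L(\sqrt\alpha)$ for small $\alpha$. Applying (15) to the pairs $(0,k)$, $(k,K)$ and $(0,K)$ yields

$$\max_{k\le K}|V_k|=O_L(\sqrt\alpha),\qquad \frac1K\sum_{k<K}|1-\omega_k|=O_L(\sqrt\alpha). \tag{18}$$

Extend $\tau^*$ to negative $t$ by its value at zero. It is $O_L(1)$-Lipschitz, and we claim that

$$\psi(\phi)=\tau^*(\Gamma(\phi))+O_L(\sqrt\alpha)\qquad\text{for all real }\phi .$$

On $[0,s_1]$ this follows from (8) and (12). For $\phi<0$, both $\psi(\phi)$ and $\tau^*(\Gamma(\phi))$ equal their values at zero. For $\phi>s_1$, both are $O_L(\sqrt\alpha)$.

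The first estimate in (18) says that $\Gamma(\Phi_k)=v\eta k+O_L(\sqrt\alpha)$. Hence $\psi(\Phi_k)=\tau^*(v\eta k)+O_L(\sqrt\alpha)$. Moreover, $|\bar\tau_k-\psi(\Phi_k)|\le L|1-\omega_k|$. The second estimate in (18) and (10) now give

$$\frac1K\sum_{k<K}|\tau_k-\tau^*(v\eta k)|=O_L(\sqrt\alpha).$$

Taking $\alpha$ small proves (b).

**Part (c).** Rule (4) produces one of at most $C_1=\lceil\eta\sigma^2/(2\alpha)\rceil^K$ sequences, and $C_1$ does not depend on $N$. It succeeds with probability at least $1-3\alpha\ge1/2$. When it produces a given sequence, its iterates equal those of that predetermined sequence with the same $(J,z)$. So some predetermined sequence has final loss at most $-\mathrm{ALG}+\varepsilon$ with probability at least $1/(2C_1)$.

By the proof of (a), this final loss agrees, outside an event of probability $e^{-cN}$, with a $C/\sqrt N$-Lipschitz function of the standard Gaussian vector $(J,z)$. Gaussian concentration shows that the median of this function is at most $-\mathrm{ALG}+\varepsilon+o(1)$. A second application gives (c). ∎

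### A.6 Proof of Theorem 5.1

Split $x=(x^{(1)},x^{(2)})$ into two halves. Put $a_i=|x^{(i)}|^2$, $q=a_1+a_2$ and $w=a_1/q$. Choose smooth functions on $[0,1]$ as follows:

- $\chi_0(0)=0$ and $1\le\chi_0'\le7$, with $\chi_0'=1$ on $[0,1/8]$ and $\chi_0'=7$ on $[1/4,1]$;
- $0\le\chi_1\le1$, with support in $[1/4,1/2]$ and $\chi_1=1$ on $[0.3,0.4]$;
- $\chi_2$ is non-decreasing, equal to $0$ on $[0,0.3]$ and to $1$ on $[0.4,1]$;
- $U$ is non-decreasing, equal to $0$ on $[0,3/4]$ and to $\Delta$ on $[7/8,1]$.

Fix $0<\epsilon_0\le1/100$ with $\epsilon_0\max|\chi_1'|\le1/10$, and let

$$f(x)=-\chi_0(q)-\epsilon_0\chi_1(q)\,w-\chi_2(q)\,U(w).$$

This is a smooth function of $(a_1,a_2)$, so (A1) holds with some $L\ge50$ independent of $N$. Write $f_i=\partial f/\partial a_i$. Then $\nabla f=(2f_1x^{(1)},2f_2x^{(2)})$, and

$$f_2-f_1=\frac{\epsilon_0\chi_1+\chi_2U'}q\ge0,\qquad wf_1+(1-w)f_2=-\chi_0'-\epsilon_0\chi_1'w-\chi_2'U. \tag{19}$$

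**Part (a).** We claim that $\kappa=1+2\Delta\chi_2'$ is a $\delta$-profile for $\delta=\epsilon_0/10$, after enlarging $L$. Suppose both alternatives of Definition 3.1 fail at $(x,\mu)$.

The Hessian equals $2f_1I$ on the vectors of the first block orthogonal to $x^{(1)}$. These form a subspace of $x^\perp$ of dimension at least $N/4$. Hence $2f_1+\mu>-\delta$, and (19) gives

$$\mu>1+2\chi_2'(q)U(w).$$

If $\chi_2'(q)=0$, then $\mu>\kappa(q)$. Otherwise $q\in[0.3,0.4]$, and (19) gives $2f_2+\mu\ge\epsilon_0$. Since $|\nabla f+\mu x|<\delta$, we get $a_2<1/100$. Then $w>7/8$ and $U(w)=\Delta$, so again $\mu>\kappa(q)$.

This proves the claim. As $\frac12\int_0^1\kappa=\Delta+\frac12$, Theorem 4.1 gives (a).

**Part (b).** Let $\tau_k=\eta_k\sigma^2/(2m_k)$, which is non-increasing. Dropping the index $k$, put $\nu=2\eta\tau$ and $g_i=1-2\eta f_i$. Consider the recursion

$$a_i'=\frac{a_ig_i^2+\nu\rho/2}{a_1g_1^2+a_2g_2^2+1-q+\nu}, \tag{20}$$

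started at $a_1=a_2=\rho/2$ and driven by the controls that the policy selects.

The squared norms of the blocks of $z_k/\sqrt D$ concentrate, and its inner products with bounded $\mathcal F_k$-measurable vectors tend to zero in probability. So the block norms of SGD satisfy (20), and its initial condition, up to errors that vanish in probability. The denominator is at least $1/4+\nu$, so these errors and the Lipschitz constant of (20) are controlled uniformly in the controls. Since $K$ is fixed, it suffices to analyze (20).

We analyze it with $U$ replaced by zero and show that $w\le2/3$ throughout. The replacement then has no effect. By (19), we have $0\le f_2-f_1\le4\epsilon_0$ and $|f_i+\chi_0'|\le0.14$, and $f_1=f_2=-\chi_0'$ unless $q\in[1/4,1/2]$. Also $\eta\le1/100$.

While $\tau\ge3$, the bound $q\le1/8$ persists. Indeed, for $q\le1/8$, the inequality $q'\le1/8$ is equivalent to

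$$7q(1+2\eta)^2\le1-q+\nu(1-8\rho),$$

which holds because $\nu\ge6\eta$ and $\eta,\rho\le1/100$.

Once $\tau<3$, this remains so, and $y=q/(1-q)$ satisfies

$$y'\ge y\,\frac{g_2^2}{1+6\eta/(1-q)}.$$

For $q\ge1/4$ we have $g_2\ge1+13.5\eta$. It follows that:

- $y'\ge e^{12\eta}y$ for $q\in[1/4,1/2]$;
- $y'\ge y$ for $q\in[1/2,3/4]$;
- $y'>1$, that is $q'>1/2$, for $q\ge3/4$.

So the trajectory crosses $[1/4,1/2]$ at most once. The step sizes used there sum to at most $(\log3)/12+1/100<0.11$.

Finally, (20) gives

$$\frac{a_1'}{a_2'}\le\max\Big\{1,\;\frac{a_1}{a_2}\Big(\frac{g_1}{g_2}\Big)^2\Big\}.$$

The ratio $g_1/g_2$ is at most $1+8\epsilon_0\eta$ during the crossing and equals one otherwise. Hence $a_1/a_2\le e^{1.76\epsilon_0}<2$ and $w\le2/3$ at all times.

The loss along (20) is therefore at least $-\chi_0(1)-\epsilon_0\ge-6.26$. Thus $F(\theta_K)\ge-7$ with probability tending to one. ∎
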